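# On the Computational Equivalence of Linear Discriminant Analysis and Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) with $c$ classes can be computed in two stages: $c-1$ least squares (LS) problems, followed by a small eigenvalue problem. This costs as much for one discriminant direction as for all of them. In this paper, we prove that the cost is unavoidable for algorithms that access the data through matrix-vector products, even adaptive and randomized ones. Let $\kappa$ be the condition number of the total scatter, let the dimension $d$ be at least a constant times $c^2$, and let the accuracy $\varepsilon$ be inverse polynomial in $c$. Then one discriminant direction, all $c-1$ directions, and the $c-1$ LS problems each have complexity $\Theta(\min\{d,(c-1)\sqrt\kappa\log(1/\varepsilon)\})$. The proof rests on a general simulation theorem for Schur complements, which shows that the costs of an inner linear solver and an outer computation multiply. At lower accuracy, we determine the complexity of LDA up to a factor of $\log^2c$.

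## Introduction

LDA reduces labeled data to the $p$ directions that best separate the classes. These directions solve a generalized eigenvalue problem whose size is the data dimension $d$. A long line of work replaces this problem by regression on the class labels (Hastie, Tibshirani, and Buja 1994) (Ye 2007) (Cai, He, and Han 2008). One main motivation is speed, since an iterative LS solver only needs to multiply vectors by the data matrix. Sun, Ceran, and Ye (2010) and Zhang et al. (2010) obtained the LDA solution from an LS stage and a small eigenvalue stage. Lee and Kim (2015) identified all dependent variable matrices for which LS gives the LDA subspace. Each of them has at least $c-1$ rows, so the two-stage method solves at least $c-1$ LS problems even when $p=1$.

These results show that LDA is no harder than LS, but they leave open whether it is easier. The two-stage method uses $O(c\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products. Improving on Ge et al. (2016), Allen-Zhu and Li (2017) obtained $\tilde O(p\sqrt{\kappa/\varepsilon})$. Both bounds multiply the cost of a linear solve by the number of solves. The known lower bounds treat the two factors separately. Eigenvalue and low-rank problems were studied by Simchowitz, El Alaoui, and Recht (2018), Braverman et al. (2020), and Zhang et al. (2026). For one linear system, Dereziński, Epperly, and Meyer (2026) proved the bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$; see also Shamir (2026) and Chen et al. (2026). For LDA at high accuracy, these results give the *sum* $c+\sqrt\kappa\log(1/\varepsilon)$. To our knowledge, they do not exclude a method that shares work among the solves, or one that finds the leading direction without performing them.

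In this paper, we show that the *product* is necessary. At inverse polynomial accuracy, the two-stage method is optimal up to a constant factor, unless reading the whole data matrix is cheaper. This holds for every $p$, and even when only the largest Fisher eigenvalue is wanted (Theorem 2). The reason is a simulation theorem that is not specific to LDA (Theorem 1). We hide an arbitrary small matrix as the Schur complement of a large random matrix. Any algorithm that makes $k$ products with the large matrix can then be imitated with about $k/(\sqrt\kappa\log(1/\varepsilon))$ products with the small one. We also give a nearly tight bound at moderate accuracy (Theorem 3).

Several ingredients are borrowed. The persistence of a hidden Wishart block under adaptive products is due to Braverman et al. (2020). Chewi et al. (2024) compared Wishart laws with different degrees of freedom, and Zhang et al. (2026) use singular Wishart matrices as hard instances. Determinant potentials appear in Simchowitz, El Alaoui, and Recht (2018). The plan of a simulator that pays for each query with a drop in potential comes from lifting theorems in communication complexity (Raz and McKenzie 1999) (Göös, Pitassi, and Watson 2017).

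## Background

### Notation

Table 1 lists the notation. The norm $\|\cdot\|$ is Euclidean or spectral. For a symmetric matrix $M$ and a subspace $\mathcal W$, the compression of $M$ to $\mathcal W$ is $M|_{\mathcal W}$, and $\Pi_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$. All implied constants are universal.

Table 1: Notation.

| Symbol | Description |
|---|---|
| $X$, $X_C$ | Data matrix in $\mathbb R^{d\times n}$ and its centered version |
| $c$, $r$ | Number of classes, and $r=c-1\le d$ |
| $p$ | Number of directions, $1\le p\le r$ |
| $Y$ | $r\times n$ matrix whose rows are orthonormal, centered, and constant on classes |
| $H$, $S_B$ | $H=XY^T$, and the between-class scatter $S_B=HH^T$ |
| $S$ | Regularized total scatter $X_CX_C^T+\gamma I$, with $\gamma\ge0$ |
| $\mathrm{Wis}_m(\nu)$ | Law of $\Gamma^T\Gamma$ for a $\nu\times m$ standard Gaussian matrix $\Gamma$ |

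### Linear Discriminant Analysis

LDA maximizes the Fisher criterion
$$J(W)=\operatorname{tr}\big((W^TSW)^{-1}W^TS_BW\big)$$
over $W\in\mathbb R^{d\times p}$ of full rank. The maximum is $\lambda_1+\dots+\lambda_p$, where $1\ge\lambda_1\ge\dots\ge\lambda_r\ge0$ are the eigenvalues of $K=H^TS^{-1}H$.

Put $K_W=H^TW(W^TSW)^{-1}W^TH$. Its largest eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ are the generalized eigenvalues of $(W^TS_BW,W^TSW)$. They sum to $J(W)$ and can be computed from $W$ and $X^TW$.

### Least Squares

The minimizer of $\|X_C^TW-Y^T\|_F^2+\gamma\|W\|_F^2$ is $W_{LS}=S^{-1}H$. By the Pythagorean theorem,
$$z^TK_Wz=z^TKz-\min_{w\in\operatorname{ran}(W)}\|S^{1/2}(w-W_{LS}z)\|^2. \tag{1}$$
In particular, $\hat\lambda_i\le\lambda_i$.

### Matrix-Vector Complexity

A *product with* a matrix $M$ is an evaluation of $Mx$ or $M^Tx$. An algorithm knows the labels and $\gamma$, and it learns about $X$ only through products. It may be adaptive and randomized, and all other computation is exact and free. It must succeed with probability at least $2/3$ whenever
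$$I\preceq S\preceq\kappa I. \tag{2}$$
We consider the least worst-case number of products for three tasks.

- $Q_{LDA}(\varepsilon)$: return $W$ with $J(W)\ge(1-\varepsilon)(\lambda_1+\dots+\lambda_p)$.
- $Q_{LS}(\varepsilon)$: return $\hat W$ with $\|S^{1/2}(\hat W-W_{LS})\|_F^2\le\varepsilon\|S^{1/2}W_{LS}\|_F^2$.
- $Q_{val}(\varepsilon)$: return a number within $\varepsilon$ of $\lambda_1$.

A solution of the first task has $\lambda_1-\hat\lambda_1\le r\varepsilon$. By (1), so does the range of a solution of the second. Hence
$$Q_{val}(r\varepsilon)\le r+\min\{Q_{LDA}(\varepsilon),\,Q_{LS}(\varepsilon),\,Q_{val}(\varepsilon)\}. \tag{3}$$

### Gaussian Matrices

We use the following standard facts.

**(F1)** (Muirhead 1982, Section 3.2) If $\Psi\sim\mathrm{Wis}_m(\nu)$ and $\nu\ge1$, then $\Psi=T^TT$ with
$$T=\begin{bmatrix}\alpha&g^T\\0&\Psi'^{1/2}\end{bmatrix},$$
where $\alpha^2\sim\chi^2_\nu$, $g\sim\mathcal N(0,I)$ and $\Psi'\sim\mathrm{Wis}_{m-1}(\nu-1)$ are independent. If $\nu\ge m$, the inverse of a $j\times j$ principal block of $\Psi^{-1}$ has law $\mathrm{Wis}_j(\nu-m+j)$.

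**(F2)** (Eaton 1989, Chapter 7) For $N>2r$, an $r\times r$ block $\Theta$ of a Haar orthogonal $N\times N$ matrix has density proportional to $\det(I-\Theta\Theta^T)^{(N-2r-1)/2}$ on $\|\Theta\|<1$.

**(F3)** (Halko, Martinsson, and Tropp 2011, Section 10.1) Let $\Gamma$ be standard Gaussian with $m$ columns. For fixed $M$, $\mathbb E\|M\Gamma\|\le\sqrt m\|M\|+\|M\|_F$. If $\Gamma$ has $m+a$ rows and $a\ge2$, then $\mathbb E\|\Gamma^+\|_F^2=m/(a-1)$ and $\mathbb E\|\Gamma^+\|\le e\sqrt{m+a}/a$.

**(F4)** For a positive integer $s$, $\mathbb E(\chi^2_\nu)^s\le(\nu+2s)^s$. If $\nu>2s$, then $\mathbb E(\chi_\nu^2)^{-s}\le(\nu-2s)^{-s}$.

## Theoretical Analysis

We first record the cost of the two-stage method. We then study what products reveal about a random matrix, prove the simulation theorem, and apply it to LDA.

### Cost of the Two-stage Method

Algorithm 1 is the two-stage method of Lee and Kim (2015) with an iterative first stage. Its analysis is standard.

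**Algorithm 1** Two-stage LDA

1. Take the Chebyshev approximation $\pi$ of degree $O(\sqrt\kappa\log(1/\varepsilon))$ with $|1-x\pi(x)|\le\varepsilon$ on $[1,\kappa]$. Compute $\hat W=\pi(S)H$.
2. Let $Z$ hold the top $p$ eigenvectors of $\hat K=H^T\hat W$.
3. **return** a full-rank $W$ whose range contains that of $\hat WZ$.

**Proposition 1.** *For $\varepsilon<1/2$, all three complexities are $O(\min\{d,r\sqrt\kappa\log(1/\varepsilon)\})$. Moreover, $Q_{LDA}(\varepsilon)=O(p\sqrt{\kappa/\varepsilon}\,\log c\,\log(1/\varepsilon))$.*

*Proof.* With $d$ products one can read $X$. In Algorithm 1, we have $(1-\varepsilon)K\preceq\hat K\preceq(1+\varepsilon)K$ and $\|S^{1/2}(\hat W-W_{LS})z\|^2\le\varepsilon^2z^TKz$. This settles $Q_{LS}$ and $Q_{val}$. By (1), any $Z$ with orthonormal columns gives $J(W)\ge(1-\varepsilon)\operatorname{tr}(Z^T\hat KZ)$. Rescaling $\varepsilon$ settles $Q_{LDA}$.

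For the last bound, do not form $\hat K$, but multiply by it at cost $O(\sqrt\kappa\log(1/\varepsilon))$. The block Krylov method of Musco and Musco (2015, Theorem 1) uses $O(p\log c/\sqrt\varepsilon)$ such multiplications. With probability $0.99$, it returns orthonormal $z_1,\dots,z_p$ such that the $\hat Kz_i$ are orthogonal and $\|\hat Kz_i\|^2\ge(1-\varepsilon)\lambda_i(\hat K)^2$. Let $Z$ hold the normalized vectors $\hat Kz_i$, completed to an orthonormal system if some vanish. Their Rayleigh quotients satisfy $z_i^T\hat K^3z_i/z_i^T\hat K^2z_i\ge\|\hat Kz_i\|$, which suffices. □

### Data with Prescribed Scatter

Let $G=[G_1\ G_2]$ be a square matrix of size at most $d$, where $G_2$ has $\ell\le r$ columns. Define the $\ell\times\ell$ symmetric matrix $\Sigma(G)$ by
$$u^T\Sigma(G)u=\min_x\|G_1x+G_2u\|^2.$$

We turn $G$ into data. Take $\gamma=0$ and $n=d+c$ points in $c$ nonempty classes. Let $Y_0\in\mathbb R^{d\times n}$ have orthonormal rows that sum to zero on each class. Split $w\in\mathbb R^d$ as $(x,u,y)$, where $y$ is padding. Let $H_0\in\mathbb R^{d\times r}$ consist of the coordinate vectors of the $u$ block, followed by zero columns. For a parameter $\beta$, put $\theta=2\beta^2+1$ and
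$$X(G)=\sqrt\theta\,\big(H_0Y+\operatorname{diag}(G^T,I)\,Y_0\big).$$
A product with $X(G)$ can be computed from one product with $G$. The data are centered, and
$$w^TS_Bw=\theta\|u\|^2,\qquad w^TSw=\theta\big(\|G_1x+G_2u\|^2+\|u\|^2+\|y\|^2\big). \tag{4}$$

**Lemma 1.** *Suppose that $G_1$ has a left inverse $G_1^-$ with $\|G_1^-\|\le\beta$ and $\|G_1^-G_2\|\le\beta$. Then $I\preceq S\preceq\theta(\|G\|^2+1)I$, and the nonzero eigenvalues of $K$ are those of $(I+\Sigma(G))^{-1}$.*

*Proof.* Since $x=G_1^-(G_1x+G_2u)-G_1^-G_2u$, we have $\|x\|^2\le2\beta^2(\|G_1x+G_2u\|^2+\|u\|^2)$. The bounds on $S$ follow from (4). The Schur complement of $S/\theta$ onto the $u$ block is $I+\Sigma(G)$, which gives the eigenvalues. □

### Products with a Random Matrix

For an integer $a\ge-N$, let $\mathcal G(N,a)$ be the law of $O\Psi^{1/2}$, where $O$ is Haar orthogonal and $\Psi\sim\mathrm{Wis}_N(N+a)$ is independent of $O$. For $a\ge0$ this is the induced Ginibre ensemble (Fischmann et al. 2012). The law is invariant under left and right orthogonal transformations, and therefore under transposition.

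We answer products with $A\sim\mathcal G(N,a)$ by revealing somewhat more than was asked. Given a unit vector $v$, put $\alpha=\|Av\|$ and $u=Av/\alpha$. Complete $u$ and $v$ to orthogonal matrices $[u\ U]$ and $[v\ V]$ by a fixed rule, so that
$$[u\ U]^TA\,[v\ V]=\begin{bmatrix}\alpha&g^T\\0&A_1\end{bmatrix}. \tag{5}$$
We reveal $(\alpha,u,g)$. Only $A_1$ remains hidden, so the next product with $A$ reduces to one with $A_1$, which we treat in the same way. If the reduced vector is zero, we use any unit vector. Transposed products are handled by transposing (5). After $t$ steps, let $\mathcal T_t$ be the transcript of revealed values and let $A_t$ be the hidden block.

**Lemma 2.** *Let $a\ge-N/4$ and $k\le N/2$, and fix a deterministic algorithm that makes $k$ products.*

*(i) Given $\mathcal T_t$, we have $A_t\sim\mathcal G(N-t,a)$. The next values are conditionally independent, with $\alpha^2\sim\chi^2_{N-t+a}$, $u$ uniform, and $g$ standard Gaussian.*

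*(ii) For $b\ge0$, the relative entropy of the law of $\mathcal T_k$ under $\mathcal G(N,a)$ with respect to its law under $\mathcal G(N,a+b)$ is at most $3kb^2/N$.*

*Proof.* For (i), it suffices by induction to treat one step, and by invariance we may take $[v\ V]=I$. The matrix $A$ has the law of $OT$, with $T$ as in (F1). Then $u=Oe_1$. Given $u$, the other columns of $O$ equal $UO'$ with $O'$ Haar. Hence $A_1=O'\Psi'^{1/2}$, as required.

For (ii), only the law of $\alpha$ depends on $a$. The relative entropy of $\chi^2_\nu$ with respect to $\chi^2_{\nu+b}$ is the remainder of the first-order Taylor expansion of the log-gamma function at $\nu/2$, with increment $b/2$. The second derivative of that function is at most $3/x$ for $x\ge1/2$. So the remainder is at most $3b^2/(4\nu)$. Since $\nu\ge N/4$, the chain rule gives the claim. □

For the rest of this subsection, let $a\ge2r$. Let $B$ consist of the first $r$ columns of $I_N$, and define
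$$F=\sqrt N\,B^TA^{-1}B.$$
Inverting (5) gives $A^{-1}=vu^T/\alpha+(V-vg^T/\alpha)A_1^{-1}U^T$. By induction,
$$F=F_t+\sqrt N\,P_tA_t^{-1}R_t, \tag{6}$$
where $F_t,P_t,R_t$ are determined by $\mathcal T_t$. Here $P_0^T=R_0=B$, and
$$P_{t+1}=P_t(V-vg^T/\alpha),\qquad R_{t+1}=U^TR_t. \tag{7}$$
For a transposed product, the roles of $P_t$ and $R_t^T$ are exchanged.

The matrices $P_t$ and $R_t$ measure the remaining uncertainty about $F$. The next lemma shows that it shrinks slowly, however the products are chosen.

**Lemma 3.** *Let $s$ be an integer with $a\le s\le N/20$, and let $t+1\le N/2$. Let $M_t$ be either $P_tP_t^T$ or $R_t^TR_t$. Let $\mathcal W\subseteq\mathbb R^r$ be a subspace determined by $\mathcal T_t$, and let $\mu(M)$ be one of*
$$\det(M^{-1}|_{\mathcal W}),\qquad \operatorname{tr}(M^{-1}|_{\mathcal W}),\qquad \det(I+r^{-1}M^{-1}|_{\mathcal W}).$$
*Then $M_t$ and $M_{t+1}$ are almost surely invertible, and*
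$$\mathbb E[\mu(M_{t+1})^s\mid\mathcal T_t]^{1/s}\le e^{80s/N}\mu(M_t).$$

*Proof.* Assume inductively that $M_t$ is invertible, and put $N'=N-t$. Fix a subspace of $\mathbb R^r$ of dimension $j\ge1$. Let $\zeta$ be the factor by which the step changes the determinant of the compression of $M_t$ to this subspace. We claim that, for $\sigma=2s$,
$$\mathbb E[\zeta^{\pm\sigma}\mid\mathcal T_t]\le\Big(\frac{N'+a+2\sigma}{N'-r-2\sigma}\Big)^{\sigma}. \tag{8}$$
The determinant is the Gram determinant of $j$ vectors that are updated by one of the rules in (7). An invertible recombination of these vectors leaves $\zeta$ unchanged, so we may take them to be orthonormal. Put $\nu=N'-j$.

Under the second rule, $\zeta$ is the squared distance from $u$ to their span. It is a beta variable, with $\mathbb E\zeta^{\pm\sigma}=\mathbb E(\chi^2_\nu)^{\pm\sigma}/\mathbb E(\chi^2_{N'})^{\pm\sigma}$. Now (F4) and Jensen's inequality give (8).

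Under the first rule, rotate the vectors so that all but the first are orthogonal to $v$. Only the first vector changes. Let $\tau\in[0,1]$ be its squared inner product with $v$. Projecting away the other vectors gives
$$\zeta=\|\sqrt{1-\tau}\,e-\sqrt\tau\,h/\alpha\|^2,$$
where $e\in\mathbb R^\nu$ is a unit vector and $h\sim\mathcal N(0,I_\nu)$. The case $\tau=0$ is trivial.

For $b>0$, the function $x\mapsto\mathbb E\|\sqrt x\,e-bh\|^{\pm2\sigma}$ is convex. Indeed, it is a constant times the Poisson average, with mean $x/(2b^2)$, of the convex sequence $i\mapsto\mathbb E(\chi^2_{\nu+2i})^{\pm\sigma}$. By Jensen's inequality, replacing $e$ with an independent $\mathcal N(0,I_\nu/\nu)$ vector can only increase both moments. Therefore
$$\mathbb E\zeta^{\pm\sigma}\le\mathbb E(\chi^2_\nu)^{\pm\sigma}\;\mathbb E\Big(\frac{1-\tau}\nu+\frac\tau{\alpha^2}\Big)^{\pm\sigma}\le\mathbb E(\chi^2_\nu)^{\pm\sigma}\max\{\nu^{\mp\sigma},\mathbb E\alpha^{\mp2\sigma}\}.$$
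The last step uses convexity in $\tau$. By (F4), this proves (8). It also shows that $M_{t+1}$ is almost surely invertible.

The fraction in (8) is at most $1+40s/N$. Since $\det(M^{-1}|_{\mathcal W})=\det(M|_{\mathcal W^\perp})/\det M$, the Cauchy–Schwarz inequality proves the lemma for the first choice of $\mu$. The other two choices are nonnegative combinations of principal minors of $M^{-1}|_{\mathcal W}$, so Minkowski's inequality applies. □

We also need the hidden part of (6) to mask small shifts. The following bound holds at every point, including atypical ones.

**Lemma 4.** *Let $A\sim\mathcal G(N,a)$ with $N\ge a+2r$, and put $m=r(a+2r)$. Then $\Omega=B^TA^{-1}B$ satisfies $N\,\mathbb E\|\Omega\|_F^2\le r$. It has a positive density $f$ such that, for all $\Omega$ and $\Delta$,*
$$|\log f(\Omega+\Delta)-\log f(\Omega)|\le2m\sqrt N\,\|\Delta\|.$$

*Proof.* By (F1) and orthogonal invariance, $\Omega$ has the law of $\Psi^{-1/2}\Theta$. Here $\Psi\sim\mathrm{Wis}_r(a+r)$, and $\Theta$ is independent of $\Psi$ and distributed as in (F2). Hence $N\,\mathbb E\|\Omega\|_F^2=r^2/(a-1)\le r$.

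Put $\nu=(N-2r-1)/2$. Then $f(\Omega)$ is proportional to $\psi(\Omega\Omega^T)$, where
$$\psi(M)=\int_{\Psi\succ0}(\det\Psi)^{\frac{a+r-1}2}e^{-\operatorname{tr}\Psi/2}\,{\det}_+(I-\Psi^{1/2}M\Psi^{1/2})^{\nu}\,d\Psi \tag{9}$$
and $\det_+$ vanishes outside the positive definite cone. The function $\psi$ is positive, and it is nonincreasing in the semidefinite order. Rescaling $\Psi$ gives, for $x\ge0$,
$$\psi((1+x)M)\ge(1+x)^{-m/2}\psi(M). \tag{10}$$

Regard the integrand of (9) as an unnormalized probability density. Along each ray, $\operatorname{tr}\Psi$ has the $\chi^2_m$ density multiplied by a nonincreasing function. Its mean is therefore at most $m$.

The substitution $\Psi=(M+T)^{-1}$ turns (9) into
$$\psi(M)=\int_{T\succ0}(\det T)^\nu\det(M+T)^{-\frac{N+a+r}2}e^{-\operatorname{tr}(M+T)^{-1}/2}\,dT.$$
Replacing $M$ with $M+\delta I$ increases the exponential factor. It multiplies the middle factor by $\det(I+\delta\Psi)^{-(N+a+r)/2}\ge e^{-N\delta\operatorname{tr}\Psi}$. By Jensen's inequality,
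$$\psi(M+\delta I)\ge e^{-Nm\delta}\psi(M). \tag{11}$$

With $x=\sqrt N\|\Delta\|$, we have
$$(\Omega+\Delta)(\Omega+\Delta)^T\preceq(1+x)\Omega\Omega^T+N^{-1}(x+x^2)I.$$
By (10) and (11), $\log f(\Omega+\Delta)-\log f(\Omega)\ge-m(3x/2+x^2)$. Cutting $\Delta$ into small equal pieces removes the quadratic term. Exchanging the two points gives the other inequality. □

### Simulation by a Two-stage Method

Let $E$ be any $r\times r$ matrix, and let $\eta>0$. Draw $A\sim\mathcal G(N,a)$. Independently, draw $\Xi$ uniformly from the $r\times r$ matrices of norm at most $\eta$. Define
$$G_E=\begin{bmatrix}\bar A&\bar B\\\bar B^T&D\end{bmatrix},\qquad \bar A=\frac{\sqrt N}aA,\quad \bar B=\sqrt{\frac Na}\,B,\quad D=F+\eta(E+\Xi).$$
Since $\bar B^T\bar A^{-1}\bar B=F$, the Schur complement of $\bar A$ is $\eta(E+\Xi)$. A two-stage method learns about $E$ by solving linear systems in $\bar A$, whose condition number is typically $O(N/a)$. The following theorem shows that no algorithm learns about $E$ at a substantially higher rate.

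**Theorem 1.** *Let $\eta\le e^{-80}$ and $L=\log(1/\eta)$. Suppose that*
$$2r\le a\le\eta^{-1/20},\qquad N\ge\max\{20a,1000r^2\},\qquad 1\le k\le N/2.$$
*For every algorithm that makes $k$ products with $G_E$, there is an algorithm that makes at most*
$$q=\frac{800\,k}{(N/a)L}+\frac{10}L+\frac{40r^2}a$$
*products with $E$ and has the following property. For every $E$ with $\|E\|\le1$, the outputs of the two algorithms are within total variation distance $1/100$.*

*Proof.* Fix the random seed of the given algorithm, and hand it $D$ for free. Each product with $G_E$ then reduces to one product with $A$. The output is a function of $(D,\mathcal T_k)$, so it suffices to simulate this pair.

*Step 1: the true law.* The block $D$ depends on $A$, so Lemma 2 does not apply directly. For a fixed matrix $D$, let $\mathbb Q_D$ describe the experiment in which the algorithm is handed $D$ and interacts with an unrelated $A\sim\mathcal G(N,a)$. Lemmas 2–4 apply under $\mathbb Q_D$.

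Let $\varphi$ be the density of $\eta\Xi$, and put
$$h_t(M)=\mathbb E_{\mathbb Q_D}[\varphi(M-F)\mid\mathcal T_t].$$
For each $M$, this is a martingale in $t$. In the true experiment, $D$ has conditional density $\varphi(D-\eta E-F)$ given $A$. Hence the true law of $(D,\mathcal T_k)$ is
$$h_k(D-\eta E)\,dD\;\mathbb Q_D(d\mathcal T_k). \tag{12}$$

By (6), given $\mathcal T_t$, the matrix $F-F_t$ has the law of $\sqrt N(P_tP_t^T)^{1/2}\,\Omega\,(R_t^TR_t)^{1/2}$. Here $\Omega$ is as in Lemma 4, with size $N-t$. Convolution with $\varphi$ preserves uniform bounds on density ratios. So $h_t$ is positive, and
$$\Big|\log\frac{h_t(M+\Delta)}{h_t(M)}\Big|\le2m\,\big\|(P_tP_t^T)^{-1/2}\Delta(R_t^TR_t)^{-1/2}\big\|. \tag{13}$$

*Step 2: the simulator.* Put $\rho=\eta^{-1/4}$. The simulator maintains subspaces $\mathcal L,\mathcal R\subseteq\mathbb R^r$. It knows $E^Ty$ for $y\perp\mathcal L$ and $Ez$ for $z\perp\mathcal R$. It therefore knows $\hat E=E-\Pi_{\mathcal L}E\,\Pi_{\mathcal R}$.

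**Algorithm 2** Simulator

1. Set $\mathcal L=\mathcal R=\mathbb R^r$ and $\hat E_0=0$. Draw $D$ from the law of $F+\eta\Xi$, whose density is $h_0$.
2. For $t=1,\dots,k$, do the following.
   - Draw $\mathcal T_t$ from $\dfrac{h_t(D-\eta\hat E_{t-1})}{h_{t-1}(D-\eta\hat E_{t-1})}\,\mathbb Q_D(d\mathcal T_t\mid\mathcal T_{t-1})$.
   - While $(P_tP_t^T)^{-1}|_{\mathcal L}$ has an eigenvector $y$ with eigenvalue above $\rho$, compute $E^Ty$ and replace $\mathcal L$ with $\mathcal L\cap y^\perp$.
   - Do the same for $(R_t^TR_t)^{-1}|_{\mathcal R}$, computing $Ez$ for each removed eigenvector $z$.
   - Call the resulting objects $\mathcal L_t,\mathcal R_t,\hat E_t$.
3. **return** $(D,\mathcal T_k)$.

Each draw is from a probability measure, by the martingale property. The simulator aborts if it would exceed $q$ products. The subspaces depend only on $(D,\mathcal T_t)$, so they are also defined under $\mathbb Q_D$ and under the true law.

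Call $(D,\mathcal T_k)$ *good* if both of the following hold:

- At most $q$ vectors are removed.
- For every $t$, the matrices $(P_tP_t^T)^{-1}|_{\mathcal L_{t-1}}$ and $(R_t^TR_t)^{-1}|_{\mathcal R_{t-1}}$ have norm at most $r\rho^2$.

*Step 3: good pairs under $\mathbb Q_D$.* Let $q_t=r-\dim\mathcal L_t$, and define the potential
$$\Phi_t=(\rho/r)^{q_t}\det\big(I+r^{-1}(P_tP_t^T)^{-1}|_{\mathcal L_t}\big).$$
We have $\Phi_0\le e$. A removal divides the determinant by more than $\rho/r$, so it cannot increase the potential. Lemma 3 with $s=a$ gives $\mathbb E\Phi_k^a\le\exp(a+80a^2k/N)$.

The determinant is at least one, and $\log(\rho/r)\ge L/5$. By Markov's inequality,
$$q_kL/5\le1+80ak/N+4r^2L/a$$
except with probability $\eta^{4r^2}$. This says that $q_k\le q/2$. The same argument applies to $\mathcal R$.

Before each step, both compressions have trace at most $r\rho$. Apply Lemma 3 to the traces, with $s=\lfloor N/20\rfloor\ge50r^2$. The probability that some step multiplies one of them by more than $\rho$ is at most
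$$2k(e^4/\rho)^s\le N\eta^{s/5}\le\eta^{4r^2}.$$
Thus, for every $D$, the pair is good except with $\mathbb Q_D$-probability $3\eta^{4r^2}$.

*Step 4: good pairs under the true law.* The function $h_k$ is bounded by the reciprocal of the volume of the norm ball of radius $\eta^2$. Its supremum times the volume of $\{\|D\|\le1/\eta\}$ is therefore at most $\eta^{-3r^2}$. By Lemma 4, $\mathbb E\|F\|_F^2\le r$, so $\|D\|>1/\eta$ has true probability at most $4r\eta^2$. By (12), the true probability that the pair is not good is at most $3\eta^{r^2}+4r\eta^2$.

*Step 5: comparison of the laws.* The simulator does not abort on good pairs. Its draws never use $\hat E_k$, so we redefine $\hat E_k=E$. On good pairs, the ratio of the simulated density to (12) is then
$$\prod_{t=1}^k\frac{h_t(D-\eta\hat E_{t-1})}{h_t(D-\eta\hat E_t)}.$$
At most $2r+1$ factors differ from one. In each, the shift $\Delta=\eta(\hat E_t-\hat E_{t-1})$ satisfies $\|\Delta\|\le2\eta$ and $\Delta=\Pi_{\mathcal L_{t-1}}\Delta\,\Pi_{\mathcal R_{t-1}}$. By (13), the logarithm of the product has absolute value at most
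$$(2r+1)\cdot4m\eta r\rho^2\le4a^4\eta^{1/2}\le4\eta^{3/10}.$$
The total variation distance is therefore at most $4\eta^{3/10}+3\eta^{r^2}+4r\eta^2<1/100$. □

The theorem makes no assumption on what is computed from $E$. Suppose that $\eta$ is a small enough inverse power of $2r$, and take $a=\lceil100r^2L\rceil$. The last two terms of $q$ then sum to less than $1/2$. A task that needs $q_0\ge1$ products with $E$ thus needs $\Omega(q_0(N/a)L)$ products with $G_E$, up to a change of $1/100$ in its success probability. This is the cost of $q_0$ separate iterative solves to relative accuracy $\eta$.

### Computational Equivalence of LDA and LS

**Theorem 2.** *There is a universal constant $C$ such that, if $d\ge Cc^2$, $\kappa\ge C$ and $\varepsilon\le c^{-C}$, then for every $1\le p\le c-1$,*
$$Q_{LDA}(\varepsilon),\ Q_{LS}(\varepsilon),\ Q_{val}(\varepsilon)\;=\;\Theta\big(\min\{d,\ (c-1)\sqrt\kappa\,\log(1/\varepsilon)\}\big).$$

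*Proof.* Proposition 1 gives the upper bounds. By (3), it suffices to prove the lower bound for $Q_{val}(r\varepsilon)$, since the additive term $r$ is negligible when $C$ is large. Put $\eta=\varepsilon^{1/5}$ and $L=\log(1/\eta)$, so that $r\varepsilon\le\eta^4$. We use the data $X(G_E)$ with $\ell=r$ and $\|E\|\le1$.

*Step 1: conditioning.* By (F1) and (F3), we have $\mathbb E\|A\|=O(\sqrt N)$, $\mathbb E\|A^{-1}\|=O(\sqrt N/a)$, and $\mathbb E\|A^{-1}B\|=\mathbb E\|B^TA^{-1}\|=O(1/\sqrt a)$. Hence there is a universal $\beta$ such that, with probability at least $0.99$,
$$\|\bar A^{-1}\|,\ \|\bar A^{-1}\bar B\|,\ \|\bar B^T\bar A^{-1}\|\le\beta,\qquad\|\bar A\|\le\beta N/a. \tag{14}$$
On this event, $\|D\|\le\beta\sqrt{N/a}+2\eta$, so $\|G_E\|=O(N/a)$. Lemma 1, with the left inverse $[\bar A^{-1}\ 0]$, gives $I\preceq S\preceq(C_1N/a)^2I$ for a universal $C_1$.

With $z=\bar Ax+\bar Bu$, the matrix $G_E$ maps $(x,u)$ to $(z,\ \bar B^T\bar A^{-1}z+\eta(E+\Xi)u)$. Therefore (14) implies
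$$\frac{\eta^2\|(E+\Xi)u\|^2}{1+\beta^2}\le u^T\Sigma(G_E)u\le\eta^2\|(E+\Xi)u\|^2. \tag{15}$$

*Step 2: parameters.* Put $\omega=\sqrt\kappa/C_1$ and
$$N=\min\{\lfloor d/2\rfloor,\lceil\omega r^2L\rceil\},\qquad a=\max\{\lceil N/\omega\rceil,\ 240000\,r\}.$$
Then $N/a\le\omega$, so (14) implies the promise (2). For large $C$, we have $N+r\le d$ and $L\ge60000$. The hypotheses of Theorem 1 on $\eta,a,N$ also hold, since $a=O(r^2L)$ and $L\ge(C/5)\log c$. Set
$$k=\Big\lfloor\min\Big\{\frac N2,\ \frac{rLN}{4.8\cdot10^6\,a}\Big\}\Big\rfloor.$$
Each of the three terms of $q$ is then at most $r/6000$, so $q\le r/2000$. Since $N/a=\Omega(\min\{\omega,N/r\})$, we have $k=\Omega(\min\{d,r\sqrt\kappa L\})$. It remains to show that $k$ products are not enough.

*Step 3: a hard problem for $E$.* Let $E=E_0/(20r)$, where $E_0$ is drawn from either $\mathcal G(r,-1)$ or $\mathcal G(r,2)$. In both cases $\mathbb E\|E_0\|_F^2\le3r^2$, so $\|E\|\le1$ with probability at least $0.99$.

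In the first case $E$ is singular. On the event (14), Lemma 1 and (15) give $\lambda_1\ge1-\eta^4$.

In the second case $\mathbb E\|E_0^{-1}\|_F^2=r$. With probability at least $0.99$, the smallest singular value of $E$ is therefore at least $1/(200r^{3/2})$. For large $C$, (15) then gives $\Sigma(G_E)\succeq2\eta^3I$, so $\lambda_1\le1-\eta^3$.

Suppose that $k$ products estimate $\lambda_1$ within $\eta^4$. Comparing the estimate with $1-2\eta^4$ then tells the two cases apart. By Theorem 1, there is a test that makes at most $r/2000$ products with $E$ and is correct with probability at least $2/3-0.04$ in each case. Its output laws in the two cases differ by more than $1/4$ in total variation.

If $r<2000$, the test makes no products, so this is impossible. Otherwise, Lemma 2(ii) bounds the relative entropy between its transcripts by $27/2000$ for every seed. Pinsker's inequality then bounds the total variation by $1/10$, a contradiction. □

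In these instances $H$ is fixed, so the lower bound holds even when the class means are given for free. LDA is a special case of canonical correlation analysis and of the definite generalized eigenvalue problem. The lower bound thus applies to the top eigenvalue of those problems too, when one view, or the numerator matrix, has rank $r$.

### LDA at Moderate Accuracy

When $\varepsilon$ is large, Proposition 1 uses fewer than $r$ solves. The next theorem shows that the two costs still multiply.

**Theorem 3.** *There is a universal constant $C'$ such that, if $d\ge C'c$, $\kappa\ge C'$ and $\varepsilon\le1/C'$, then*
$$Q_{LDA}(\varepsilon)=\Omega\big(\min\{d,\ \sqrt\kappa\,\min\{c-1,\ p/\sqrt\varepsilon\}\}\big).$$

*Proof.* For $r<4$, this follows from Theorem 2. Otherwise put $b=\min\{p,\lfloor r/4\rfloor\}\ge p/8$. For a small universal $\delta$ and a large universal $C_2$, set
$$\ell=\min\{r,\lfloor\delta b/\sqrt\varepsilon\rfloor\},\qquad N=\min\{d,\lfloor\ell\sqrt\kappa/C_2\rfloor\}.$$
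For large $C'$, we have $\ell\ge4b$ and $N\ge8\ell\ge4p$. We show that $N/4$ products do not suffice. Suppose that they do.

Take $G=A/\sqrt\ell$ with $A\sim\mathcal G(N,-b)$. Then $A^TA$ is the Gram matrix of a standard Gaussian matrix $[\Gamma_1\ \Gamma_2]$, where $\Gamma_1$ has $\ell-b\ge3\ell/4$ more rows than columns. By (F3), with probability at least $0.99$, the norms of $G$, $G_1^+$ and $G_1^+G_2$ are at most some $\beta=O(\sqrt{N/\ell})$. Lemma 1 then gives the promise (2), for large $C_2$. Since $G$ has a kernel of dimension $b$, it also gives $\lambda_1=\dots=\lambda_b=1$.

A correct output $W$ satisfies $\sum_{i\le b}(1-\hat\lambda_i)\le\varepsilon p\le8\varepsilon b$. Hence $\hat\lambda_j\ge1-16\varepsilon$ for $j=\lceil b/2\rceil$. By (4), the following event $\mathcal E$ has probability at least $0.6$: the range of $W$ contains a $j$-dimensional subspace whose nonzero vectors $(x,u,y)$ satisfy
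$$u\ne0,\qquad\|G_1x+G_2u\|^2\le32\varepsilon\|u\|^2.$$
After $p$ further products, $\mathcal E$ is determined by the seed and a transcript of length at most $N/2$. On $\mathcal E$, the matrix $\Sigma(G)$ has at least $j$ eigenvalues that are at most $32\varepsilon$.

Now run the same procedure with $A\sim\mathcal G(N,3b)$. The matrix $(\ell\,\Sigma(G))^{-1}$ is a principal block of $(A^TA)^{-1}$. By (F1), each of its $j\times j$ principal minors is distributed as $\prod_{i=1}^j1/\chi^2_{3b+i}$, with independent factors. By (F4), each has $L^b$ norm at most $b^{-j}$. Their sum therefore has $L^b$ norm at most $(e\ell/(jb))^j$.

This sum is the $j$-th elementary symmetric function of the eigenvalues, so on $\mathcal E$ it is at least $(32\varepsilon\ell)^{-j}$. By Markov's inequality, $\mathcal E$ now has probability at most $(64e\delta^2)^{b^2/2}$.

The relative entropy between the two transcript laws is therefore at least
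$$0.3\,b^2\log\frac1{64e\delta^2}-\log2.$$
By Lemma 2(ii), it is at most $24b^2$. This is a contradiction for small $\delta$. □

### Computational Complexity Summary

Table 2 collects the bounds. In its second row $\log(1/\varepsilon)=O(\log c)$, so the lower and upper bounds differ by $O(\log^2c)$, independently of $d$ and $\kappa$. In particular, the rate of Allen-Zhu and Li (2017) is optimal in this model, up to logarithms, when $p/\sqrt\varepsilon\le r$ and $d\ge p\sqrt{\kappa/\varepsilon}$.

Table 2: Products needed for $p$ directions, up to constant factors, when $d\ge Cc^2$ and $\kappa\ge C$ for a large universal $C$. Every entry is capped at $d$.

| Accuracy | Lower bound | Upper bound |
|---|---|---|
| $\varepsilon\le c^{-C}$ | $r\sqrt\kappa\log(1/\varepsilon)$ | $r\sqrt\kappa\log(1/\varepsilon)$ |
| $c^{-C}<\varepsilon\le1/C$ | $\sqrt\kappa\min\{r,\ p/\sqrt\varepsilon\}$ | $\sqrt\kappa\log(1/\varepsilon)\min\{r,\ p\log c/\sqrt\varepsilon\}$ |

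These are worst-case bounds. The hard instances of Theorem 2 have clustered Fisher eigenvalues, and a large eigenvalue gap can reduce the number of solves. The bounds do not restrict the running time of algorithms that read individual entries of the data.

## Conclusion

We proved a converse to the reduction from LDA to LS. In the matrix-vector model at inverse polynomial accuracy, one discriminant direction costs as much as all $c-1$ LS problems, so the two-stage method is optimal up to a constant factor whenever it is cheaper than reading the data. The proof gives a general way to transfer lower bounds from a small matrix to a Schur complement. We did not optimize the exponent $C$ or the condition $d\ge Cc^2$, and the factor $\log^2c$ at moderate accuracy remains open.
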